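# Limited Rounds of Adaptivity Revisited: A Short Proof for Coin Tossing and Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Agarwal, Assadi and Khanna (COLT 2017) determined, nearly exactly, how the cost of finding the $k$ most biased of $n$ coins depends on the number $r$ of rounds of adaptivity. We give short, self-contained proofs of both their upper bound and their lower bound. The lower bound is the harder half, and we derive it from one application of the Cauchy–Schwarz inequality to a single coin. The proof uses no information theory, round elimination, tail bound, or union bound over rounds. For gap $\Delta$ it gives $\Omega\big(\frac{n}{\Delta^2}\operatorname{ilog}^{(r)}(n)\big)$ tosses for all $r\ge1$ and $1\le k<n$, where the original bound is $\Omega\big(\frac{n}{\Delta^2r^4}\operatorname{ilog}^{(r)}(n/k)\big)$. For the upper bound, reusing tosses across rounds removes the recursion and the case analysis.

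**Keywords:** Most biased coins, Limited adaptivity, Best arms identification, Top-$k$ ranking, Change of measure

## 1. Introduction

A learner that chooses its queries in response to earlier answers can often manage with fewer of them. When answers are slow to arrive, however, queries have to be submitted in a few large batches. It then matters how much of the saving survives with only $r$ batches, or *rounds*.

Agarwal et al. (2017) studied this question for the task of finding the $k$ most biased among $n$ coins, when those $k$ coins are separated from the rest by a gap $\Delta$. Their main result has two halves, their Theorems 1 and 4. Writing $\operatorname{ilog}^{(r)}$ for the $r$-fold logarithm, they showed that in $r$ rounds

$$O\Big(\frac{n}{\Delta^2}\big(\operatorname{ilog}^{(r)}(n)+\log(k/\delta)\big)\Big)$$

tosses suffice for error probability $\delta$, and that

$$\Omega\Big(\frac{n}{\Delta^2r^4}\operatorname{ilog}^{(r)}(n/k)\Big)$$

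tosses are needed for error probability $1/4$. For constant $k$, it follows that about $\log^*n$ rounds are necessary and sufficient to bring the cost down to $O(n/\Delta^2)$.

We reprove both halves from first principles. Our main contribution is the proof of the lower bound. We hide one test coin at a random position and run the algorithm. We raise an alarm if the algorithm ever requests exponentially more tosses of that coin than it has already seen. A single inequality shows that an alarm is unlikely even when the test coin is biased, regardless of the number of rounds. Without an alarm, the evidence about the coin grows by at most one exponentiation per round. Since the coin must be singled out among at least $n/2$ positions, a tower of height $r$ must reach about $n$. This is the lower bound.

Table 1 compares this argument with the original one and with the shortest related argument we know.

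**Table 1:** Ingredients of iterated-logarithm lower bounds.

| | Probabilistic tools | Treatment of rounds | Separate arguments |
|---|---|---|---|
| Agarwal et al. (2017) | Mutual information, Fano's inequality, decomposition into near-uniform distributions | Round elimination, losing success probability in each round | Base case; reduction from general $k$ to $k=1$ |
| Peng and Yang (2026), Gaussian noise | Markov's inequality, martingale tail bound, KL identity, Pinsker's inequality | A threshold, a change of measure and an error allowance for each round, then a union bound | Bound for unlimited rounds |
| This paper | Cauchy–Schwarz | One stopping rule and one change of measure | None |

### 1.1. Related Work

The closest argument to ours is that of Peng and Yang (2026, Section 4.1), who study a Gaussian exploration problem that includes approximate best arm identification as a special case. They also follow the samples spent on one planted alternative and compare with a reference instance in which it is absent. Their bound is already uniform in the number of rounds, so we do not claim to be the first to avoid a loss such as $r^4$. Our proof shares their outline. The difference is that our threshold depends on the number of tosses actually made, and is matched to the weight in Lemma 8. This lets us handle all rounds, and the final answer, in one inequality.

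Round lower bounds of this type appeared earlier for noisy decision trees (Goyal and Saks, 2010). Cohen-Addad et al. (2020) obtained tradeoffs for noisy maximum and top-$k$ by tracking the algorithm's knowledge phase by phase. Their results concern constant noise and are tight up to an additive constant in the number of rounds. Jin et al. (2019) gave further few-round algorithms for top-$k$ arm identification.

Several ideas we use are standard. Changing the distribution of one arm goes back to Lai and Robbins (1985); see also Mannor and Tsitsiklis (2004). Considering the first batch that overshoots a schedule appears in Gao et al. (2019). Lemma 8 is the second-moment change of measure, combined with the exponential tilting behind Wald's (1944) identity for stopped sums. Huang et al. (2026) use a related change of measure that pays only for a fixed number of initial pulls of an arm.

Our algorithm is a variant of the aggressive elimination algorithm of Agarwal et al. (2017). It keeps samples from one round to the next, as successive elimination does (Even-Dar et al., 2006).

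### 1.2. Notation

We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. Fix $n\ge2$ and abbreviate $\ell_j=\operatorname{ilog}^{(j)}(n)$, so that

$$\ell_0=n,\qquad \ell_{j+1}=\max\{\log\ell_j,\,1\}.$$

This sequence is nonincreasing. The number of logarithms needed to bring $x$ to at most 1 is $\log^*x$. Towers are defined by $b\uparrow\uparrow0=1$ and $b\uparrow\uparrow(j+1)=b^{\,b\uparrow\uparrow j}$. We use two elementary facts:

$$\ell_j\le 2^{\ell_{j+1}}\le2\ell_j,\qquad\qquad 2^x\ge\tfrac32x\quad(x\ge0).\tag{1}$$

The first holds because $2^{\ell_{j+1}}=\max\{\ell_j,2\}$. The second follows from $e^u\ge eu$ with $u=x\ln2$.

## 2. Finding the $k$ Most Biased Coins

There are $n$ coins with unknown biases $p_1,\dots,p_n$, and all tosses are independent. Let $1\le k<n$; the case $k=n$ needs no tosses. The *gap* $\Delta_k>0$ is the $k$-th largest bias minus the $(k+1)$-th largest. The task is to output the $k$ coins of largest bias, which we call the *top* coins. As in Agarwal et al. (2017), the algorithm is given a number $\Delta$ with $0<\Delta\le\Delta_k$.

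An *$r$-round algorithm* submits at most $r$ batches of tosses. It chooses each batch from its own randomness and the outcomes of earlier batches. Its *query complexity* is the maximum total number of tosses it makes. We prove the upper bound in Section 2.1 and the lower bound in Section 2.2. The two sections are independent.

### 2.1. A Non-Recursive Algorithm for the $k$ Most Biased Coins

**Theorem 1** *For every $r\ge1$ and $\delta\in(0,1)$, some $r$-round algorithm outputs the top $k$ coins with probability at least $1-\delta$ and has query complexity*

$$O\Big(\frac{n}{\Delta^2}\big(\operatorname{ilog}^{(r)}(n)+\log(k/\delta)\big)\Big).$$

Taking $r=\log^*n$ gives the following.

**Corollary 2** *With $\log^*n$ rounds, $O\big(\frac n{\Delta^2}\log(2k/\delta)\big)$ tosses suffice for error probability $\delta$.*

#### 2.1.1. Algorithm

We may assume $r\le\log^*n$, since further rounds do not change $\ell_r$. We number the rounds backwards, from $r$ down to $1$, and set

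$$t_j=\Big\lceil\frac{2}{\Delta^2}\big(3\ell_j+\ln(12k/\delta)\big)\Big\rceil,\qquad\text{so that } t_r\le\dots\le t_1 .$$

> **Algorithm 1.** Start with $S=[n]$. For $j=r,r-1,\dots,1$:
>
> 1. Toss each coin in $S$ until it has been tossed $t_j$ times *in total*.
> 2. Keep in $S$ the $k+\lfloor n/\ell_{j-1}^2\rfloor$ coins with the most heads, breaking ties arbitrarily. If $S$ has fewer coins than this, keep them all.
>
> Output $S$.

#### 2.1.2. Analysis

For $1\le j<r$ we have $\ell_j>1$, so $\ell_{j-1}=2^{\ell_j}\ge\frac32\ell_j$ by (1). Summing geometric series gives

$$\sum_{j=0}^{r-1}\frac1{\ell_j}\le3,\qquad\qquad\sum_{j=1}^{r-1}\ell_j\le3\log n.\tag{2}$$

Theorem 1 follows from the next two lemmas.

**Lemma 3** *Algorithm 1 is correct with probability at least $1-\delta$.*

**Proof** Generate $t_1$ tosses of every coin in advance. Call coin $i$ *$j$-bad* if the average of its first $t_j$ tosses differs from $p_i$ by at least $\Delta/2$. This definition does not depend on which coins survive. By Hoeffding's inequality and (1), each coin is $j$-bad with probability at most

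$$2e^{-t_j\Delta^2/2}\le\frac{\delta}{6k}\,e^{-3\ell_j}\le\frac{\delta}{6k\,\ell_{j-1}^3}.$$

Say that round $j$ *fails* if some top coin is $j$-bad, or if more than $n/\ell_{j-1}^2$ coins are $j$-bad. By the union bound and Markov's inequality, this has probability at most

$$\big(k+\ell_{j-1}^2\big)\frac{\delta}{6k\,\ell_{j-1}^3}\le\frac{\delta}{3\ell_{j-1}}.$$

By (2), with probability at least $1-\delta$ no round fails.

If round $j$ does not fail, a non-top coin can tie or beat a top coin only by being $j$-bad. There are at most $\lfloor n/\ell_{j-1}^2\rfloor$ such coins, so no top coin is discarded. The last round keeps only $k+\lfloor n/n^2\rfloor=k$ coins, which must therefore be the top ones. ∎

**Lemma 4** *Algorithm 1 always makes $O\big(\frac n{\Delta^2}(\ell_r+\log(k/\delta))\big)$ tosses.*

**Proof** Round $r$ costs $nt_r$, which is within the bound. Each round $j<r$ starts with at most $k+n/\ell_j^2$ coins and tosses each of them

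$$t_j-t_{j+1}\le\frac{6(\ell_j-\ell_{j+1})}{\Delta^2}+1\le\frac{6\ell_j}{\Delta^2}$$

times. By (2), these rounds together cost at most $18(k\log n+n)/\Delta^2$. Finally, $k\log n=k\log k+k\log(n/k)\le n\log k+n$. ∎

### 2.2. A Lower Bound via a Single Coin

**Theorem 5** *Let $\Delta\in(0,\frac12)$ and $1\le k<n$. There is a distribution $\mathcal D$ on $n$-coin instances with $\Delta_k=\Delta$ that has the following property. For every $r\ge1$, an $r$-round algorithm that succeeds on $\mathcal D$ with probability at least $3/4$ has query complexity greater than*

$$2^{-14}\cdot\frac{n}{\Delta^2}\operatorname{ilog}^{(r)}(n).$$

This implies Theorem 4 of Agarwal et al. (2017). For constant $k$ and $\delta=1/4$, it matches Theorem 1 up to a constant factor independent of $r$. Since $\log^*n\le r+\log^*\ell_r$, it also gives a sharper form of their Corollary 5.

**Corollary 6** *Let $C\ge1$. Succeeding on $\mathcal D$ with probability at least $3/4$ using at most $Cn/\Delta^2$ tosses requires at least $\log^*n-\log^*(2^{14}C)$ rounds.*

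#### 2.2.1. Proof for All $k$

> **Distribution $\mathcal D$.**
>
> - If $k\le n/2$, let $h=k$ and $q=\frac12+\Delta$. Otherwise, let $h=n-k$ and $q=\frac12-\Delta$.
> - Choose a uniformly random set $H\subseteq[n]$ of size $h$.
> - Give the coins in $H$ bias $q$, and make all other coins fair.

The gap is $\Delta$, and the set of top coins is $H$ in the first case and $[n]\setminus H$ in the second. In either case the task amounts to *naming $H$*. Put

$$m=n-h+1\ge\frac n2+1,\qquad\qquad\rho=2q^2+2(1-q)^2=1+4\Delta^2.$$

We will derive Theorem 5 from the following bound.

**Lemma 7** *Let $\mathcal A$ be an $r$-round algorithm with query complexity at most $T$, where $T>0$. Let $s=T/m$ and $b=\rho^{64s}$. Then*

$$\Pr_{\mathcal D}(\mathcal A\text{ names }H)^2\le\frac1{64}+\frac{b\uparrow\uparrow r}{m}.$$

The proof needs one fact about a single coin. A *test* is a possibly randomized procedure that tosses one coin a bounded number of times, deciding adaptively when to stop, and then accepts or rejects. Let $N$ be the number of tosses it makes. Write $P$ for probabilities when the coin is fair, and $Q$ when it has bias $q$.

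**Lemma 8** *Every test satisfies* $\;Q(\text{accept})^2\le\mathbb E_P\big[\rho^N\,\mathbf 1\{\text{accept}\}\big].$

**Proof** Suppose first that the test is deterministic, and let $W$ be the finite set of toss sequences on which it stops and accepts. Let $R$ describe a third coin, which shows heads with probability $2q^2/\rho$ and tails with probability $2(1-q)^2/\rho$. A single outcome $x$ satisfies $Q(x)^2=\rho P(x)R(x)$. Hence a sequence $w$ satisfies $Q(w)^2=\rho^{|w|}P(w)R(w)$. By Cauchy–Schwarz,

$$\Big(\sum_{w\in W}Q(w)\Big)^2\le\Big(\sum_{w\in W}\rho^{|w|}P(w)\Big)\Big(\sum_{w\in W}R(w)\Big).$$

The last factor is the probability that the test accepts the third coin, so it is at most 1. For a randomized test, condition on its internal randomness and average, using $(\mathbb EX)^2\le\mathbb E[X^2]$. ∎

**Proof of Lemma 7** We may assume that $\mathcal A$ uses exactly $r$ rounds and at most $T$ tosses on *every* input. To arrange this, cut it off before it would exceed either limit and pad with empty rounds. Its behavior on $\mathcal D$ is unchanged.

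*Planting the coin.* Choose a uniformly random set $G\subseteq[n]$ of size $h-1$ and a uniformly random index $I\notin G$, and let $H=G\cup\{I\}$. Run $\mathcal A$ with the test coin in position $I$. Simulate the coins in $G$ with bias $q$, and the remaining coins with bias $\frac12$. Let $N_j$ be the number of tosses of coin $I$ requested in the first $j$ rounds, with $N_0=0$.

Under $Q$, this is a run of $\mathcal A$ on $\mathcal D$. Under $P$, all $m$ coins outside $G$ are fair, whatever $I$ is. So, given $G$, the index $I$ is uniform among these $m$ coins and independent of the run. The run makes at most $T$ tosses, and its output equals $G\cup\{I\}$ for at most one value of $I$. Therefore

$$\mathbb E_P[N_r]\le s,\qquad\qquad P(\mathcal A\text{ names }H)\le\frac1m.\tag{3}$$

*The test.* Follow this run. When $\mathcal A$ submits its $j$-th batch, we know $N_j$ but have tossed the test coin only $N_{j-1}$ times. If

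$$N_j>64s\,\rho^{N_{j-1}},$$

raise an *alarm*: stop and accept, without making the requested tosses. If all $r$ rounds pass without an alarm, accept exactly when $\mathcal A$ names $H$.

In the analysis, $N_r$ and the output of $\mathcal A$ always refer to the full run, continued past any alarm. The test accepts whenever the full run names $H$, so

$$Q(\text{accept})\ge\Pr_{\mathcal D}(\mathcal A\text{ names }H).\tag{4}$$

*Bounding the weight.* If there is an alarm in round $j$, then $N=N_{j-1}$, and so $\rho^N<N_j/(64s)\le N_r/(64s)$. If there is no alarm, then $N=N_r$ and

$$\rho^{N_j}\le b^{\,\rho^{N_{j-1}}}\qquad\text{for }j=1,\dots,r.$$

Since $\rho^{N_0}=1$ and $b\ge1$, this gives $\rho^N\le b\uparrow\uparrow r$. In both cases,

$$\rho^N\,\mathbf 1\{\text{accept}\}\le\frac{N_r}{64s}+(b\uparrow\uparrow r)\,\mathbf 1\{\mathcal A\text{ names }H\}.$$

By (3), the right-hand side has expectation at most $\frac1{64}+\frac{b\uparrow\uparrow r}{m}$ under $P$. Lemma 8 and (4) complete the proof. ∎

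It remains to compare a tower with an iterated logarithm.

**Proof of Theorem 5** Apply Lemma 7 with $T=2^{-14}n\ell_r/\Delta^2$. Since $m\ge n/2$ and $\log\rho\le6\Delta^2$,

$$\log b\le64\cdot\frac{2T}{n}\cdot6\Delta^2\le\frac{\ell_r}{16}.$$

We claim that $\log(b\uparrow\uparrow j)\le\ell_{r+1-j}/8$ for $1\le j\le r$. The display above covers $j=1$. Suppose the claim holds for some $j<r$, and put $y=\ell_{r+1-j}\ge\ell_r$. By (1), $y\le2^{2y/3}$ and $2^y\le2\ell_{r-j}$. Hence

$$\log\big(b\uparrow\uparrow(j+1)\big)=(b\uparrow\uparrow j)\log b\le2^{y/8}\cdot\frac y{16}\le\frac{2^y}{16}\le\frac{\ell_{r-j}}8,$$

which proves the claim. Taking $j=r$ gives $b\uparrow\uparrow r\le n^{1/8}$.

Finally, $m\ge\frac n2+1\ge\sqrt{2n}$ and $n\ge2$. So every $r$-round algorithm with at most $T$ tosses has

$$\Pr_{\mathcal D}(\text{success})^2\le\frac1{64}+\frac{n^{1/8}}{\sqrt{2n}}\le\frac1{64}+2^{-7/8}<0.561<\Big(\frac34\Big)^2.\tag{5}$$

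∎

**Remark.** Theorem 5 also holds for the *expected* number of tosses on $\mathcal D$, with the constant divided by 1000. Suppose an algorithm succeeds with probability $3/4$ using at most $T/1000$ tosses in expectation. By Markov's inequality, it still succeeds with probability at least $0.749$ when cut off at $T$ tosses. This contradicts (5), since $0.749^2>0.561$.

## 3. Top-$k$ Ranking from Pairwise Comparisons

The ranking results of Agarwal et al. (2017) also follow quickly. Here item $i$ beats item $j$ with unknown probability $M_{ij}=1-M_{ji}$. The task is to find the $k$ items with the largest Borda scores $\tau_i=\frac1{n-1}\sum_{j\ne i}M_{ij}$, and the gap is measured in these scores. As they observe, comparing $i$ with a uniformly random opponent is a toss of a coin of bias $\tau_i$, so Theorem 1 applies. The following lower bound implies their Theorem 13.

**Theorem 9** *Let $\Delta\in(0,\frac14)$, $1\le k<n$ and $r\ge1$. An $r$-round algorithm that finds the top $k$ items with probability at least $3/4$ on every instance of gap $\Delta$ needs more than $2^{-16}\frac n{\Delta^2}\operatorname{ilog}^{(r)}(n)$ comparisons.*

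**Proof** Draw coins from the distribution of Theorem 5 with gap $\Delta'=2(n-1)\Delta/n<2\Delta<\frac12$. To compare $i$ and $j$, pick one of the two uniformly at random and toss its coin. That item wins on heads and loses on tails. This realizes the linear model $M_{ij}=\frac12(1+p_i-p_j)$, familiar from dueling bandits (Ailon et al., 2014). The scores are

$$\tau_i=\frac12+\frac{np_i-\sum_{j}p_j}{2(n-1)}.$$

Thus the top items are the top coins, and the Borda gap is $n\Delta'/(2(n-1))=\Delta$. Each comparison costs one toss in the same round, so Theorem 5 gives the bound. ∎

## 4. Conclusion

We gave elementary proofs of both sides of the tradeoff between rounds and tosses. The upper bound needs only Hoeffding's inequality, Markov's inequality and two geometric series. The lower bound rests on one observation: the factor $\rho^N$ paid for changing the bias of a coin can also serve as the threshold for stopping the algorithm. With that choice, the cost of an alarm is charged directly to the query budget, whichever round it occurs in.
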